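\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem*{Hone}{Assumption H1}
\newtheorem*{Htwo}{Assumption H2}
\newtheorem*{Hthree}{Assumption H3}
\newtheorem*{Hprime}{Assumption H1$'$}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\newtheorem{Example}[Proposition]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Lall}{\mathbb{L}^{\infty-}}
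\newcommand{\dd}{\mathbf{d}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{\bf A Short Proof of the Higher-Order Expansion of Wasserstein and
Adapted Wasserstein Distributionally Robust Optimisation Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the order-$n$ expansion, due to Sauldubois \cite{S},
of the supremum of a smooth functional over a small Wasserstein or adapted
Wasserstein ball. A truncation reduces the problem to displacements bounded by
one fixed random variable. The Taylor expansion then follows by dominated
convergence, the coefficients are read off a fixed-point equation, and their
optimality is a pointwise consequence of the convexity of $|t|^p$. One argument
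covers both metrics, every order and every $p>1$. The concavity assumption of
\cite{S}, which cannot be met as printed, is replaced by a moment condition.
An example shows that $p$ moments are not enough at order three. For measures
with only $p$ moments we recover the second-order formula, again without
concavity.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification:} 49Q22, 90C31, 49K45.

\section{Introduction}

Let $g$ be a real function on the set $\Pc_p(E)$ of probability measures with a
finite $p$-th moment, for instance a price, a risk or an expected loss. The
model $\mu$ at which $g$ is evaluated is seldom known exactly. Distributionally
Robust Optimisation (DRO) allows for this by replacing $g(\mu)$ with the largest
value of $g$ on a ball of radius $r$ around $\mu$. The behaviour of that value
for small $r$ measures the exposure to model error.

For balls defined by a divergence, expansions in the radius were obtained by
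Lam \cite{Lam} and He \& Lam \cite{HL}. For Wasserstein balls, Blanchet \&
Murthy \cite{BM} and Gao \& Kleywegt \cite{GK} developed the duality theory, and
Bartl, Drapeau, Ob{\l}\'oj \& Wiesel \cite{BDOW} found the first-order term.
Upper bounds involving higher derivatives are reviewed by Kuhn, Shafiee \&
Wiesemann \cite{KSW}. For the adapted Wasserstein distance the first-order term
is due to Bartl \& Wiesel \cite{BW}; see Jiang \& Ob{\l}\'oj \cite{JO} and
Sauldubois \& Touzi \cite{ST} for martingale constraints, and Acciaio et al.\
\cite{ABGHP} for Gaussian perturbations. The expansion to an arbitrary order,
for nonlinear $g$ and both distances, is Proposition 3.3 of Sauldubois \cite{S}.
The argument there, the only one we know, uses two density theorems for
couplings, a five-step Taylor lemma with H\"older exponents depending on the
multi-index, a linearisation of the Lagrange system at each order, and a
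concavity assumption.

Our purpose is to reach the same conclusion, Proposition \ref{prop:main}, more
simply. The starting point is that long moves are wasteful: it is always better
to cancel the large values of a displacement and to spend the saved budget in
the direction of the gradient. All competitors may therefore be bounded by one
random variable, after which every estimate can be made pointwise. We obtain the
coefficients by writing the Lagrange system as a fixed-point equation, as in
Boyd's power method \cite{Boyd}. They are optimal because the curvature
contributed by the constraint has order $r$, while that of the objective has
order $r^2$. This last principle appears, for expected losses, in Sinha,
Namkoong \& Duchi \cite{SND} and Blanchet, Murthy \& Zhang \cite{BMZ}.

One hypothesis of \cite{S} has to be changed. Its concavity assumption is never
satisfied as printed, and under the weaker reading suggested in
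\cite[Remark 3.1]{S} the conclusion is false (Example \ref{ex:tails}). We remove
it and ask instead that $\mu$ have moments of all orders. The form of concavity
used in the original proof implies this condition (Remark \ref{rem:compare}).
We also remove the requirements that $\mu$ be atomless and that $p>n$, so that
$p=2$ is covered at every order. Proposition \ref{prop:heavy} treats measures
with only $p$ moments. We do not consider the martingale results of \cite{S}.

Section \ref{sec:not} fixes the notation, and Section \ref{sec:main} states the
results and compares the assumptions. Section \ref{sec:ill} contains three
examples. The proofs, which use no result from the papers above, are in
Section \ref{sec:proofs}.

\section{Notations and definitions}\label{sec:not}

Fix $p>1$, its conjugate exponent $p'$, and an integer $n\ge1$. The state space
$E$ is $\R$ or $\R^2$, and $j$ indexes its coordinates. For vectors and random
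vectors we set $|x|^p:=\sum_j|x_j|^p$ and $\|Z\|_q^q:=\sum_j\E|Z_j|^q$. A
coupling $(X,Y)$ is \emph{causal} if $Y_1$ is independent of $X$ given $X_1$,
and \emph{bi-causal} if $(Y,X)$ is causal as well. Let $\dd(\mu,\nu)$ be the
infimum of $\|X-Y\|_p$ over the bi-causal couplings of $\mu$ and $\nu$. For
$E=\R$ every coupling is bi-causal and $\dd=\W_p$. For $E=\R^2$ we get the
adapted Wasserstein distance $\W_p^{\rm ad}$, normalised as in \cite{BW}.

Fix $\mu\in\Pc_p(E)$. Let $X\sim\mu$ and two uniform variables $\xi_1,\xi_2$ on
$(0,1)$ be independent, and put $\Fc_1:=\sigma(X_1,\xi_1)$ and
$\Fc_2:=\sigma(X,\xi)$. The space of \emph{displacements} is
\[
\D:=\{T=(T_j)_j:\ T_j\in\LL^p(\Fc_j)\},
\]
and $\LL^p_\dd(\mu)$ is the subspace of those which are functions of $X$. We
write $\mu^{r,T}$ for the law of $X+rT$, and
\[
\Mc_r:=\{\mu^{r,T}:\ T\in\D,\ \|T\|_p\le1\}.
\]
Each pair $(X,X+rT)$ is causal. Conversely, every causal coupling of $\mu$ with
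an element of $\Pc_p(E)$ has this form in law: draw $Y_1$ given $X_1$ by means
of $\xi_1$, then $Y_2$ given $(X,Y_1)$ by means of $\xi_2$. Since causal
couplings with first marginal $\mu$ form a convex set, $\Mc_r$ is convex.

\begin{Definition}\label{def:der}
Put $\delta_m^0g:=g$. Linear functional derivatives of $g$ are measurable maps
$\delta_m^\ell g:\Pc_p(E)\times E^\ell\to\R$, $1\le\ell\le n$, with the
following property. Along every segment $m_t=(1-t)m_0+tm_1$ they are bounded by
a multiple of $1+|\cdot|^p$, uniformly in $t$, and
\[
\delta_m^{\ell-1}g(m_1,x)-\delta_m^{\ell-1}g(m_0,x)
=\int_0^1\!\!\int_E\delta_m^\ell g(m_t,x,y)\,(m_1-m_0)(\mathrm dy)\,\mathrm dt.
\]
\end{Definition}

A multi-index on $E^\ell$ is written $i=(i_1,\dots,i_\ell)$, each block $i_b$
being a multi-index on $E$. The sum and the maximum of the orders of the blocks
are $|i|_1$ and $|i|_\infty$, and $i!$, $x^i$, $\partial^i$ have their usual
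meaning. We denote by $(\vec X,\vec T)$ a vector of $\ell$ independent copies of
$(X,T)$. Finally,
\[
w_p(t):=\sgn(t)|t|^{p-1},\qquad
J(v):=w_{p'}\Big(\frac{v}{\|v\|_{p'}}\Big),\qquad
S_k(r,\mathbf x):=x_1+rx_2+\dots+r^{k-1}x_k,
\]
where $w_p$ acts on each coordinate. For $v\neq0$ we have
\begin{equation}\label{eq:J}
v=\|v\|_{p'}\,w_p(J(v))\qquad\text{and}\qquad\|J(v)\|_p^p=1.
\end{equation}
The random variables with finite moments of all orders form an algebra $\Lall$,
which is stable under conditional expectation.

\section{Main results}\label{sec:main}

We study, as $r\downarrow0$,
\[
G_\dd(r):=\sup\{g(\nu):\ \dd(\mu,\nu)\le r\}.
\]
The gradient of $g$ at $\mu$, denoted by $\partial_x^\dd\delta_mg$ in \cite{S},
is the random vector $a$ with coordinates
$a_j:=\E[\partial_{x_j}\delta_mg(\mu,X)\,|\,\Fc_j]$.

\subsection{The expansion of order $n$ for both distances}

\begin{Hone}
The map $g$ has $n$ linear functional derivatives, of class $C^n$ in $x$. For
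$1\le\ell\le n$ and $1\le|i|_1\le n$, the map $\partial^i\delta_m^\ell g$ is
jointly continuous at every point $(\mu,x)$, the measures being metrised by
$\dd$. There are constants $C,q$ such that, for all $x$ and all $m$ in a
$\dd$-neighbourhood of $\mu$,
\[
|\partial_x\delta_mg(m,x)|\le C(1+|x|)^{p-1},\qquad
|\partial^i\delta_m^\ell g(m,x)|\le C(1+|x|)^{q}.
\]
\end{Hone}

\begin{Htwo}
There is $\kappa>0$ such that $|a_j|\ge\kappa$ almost surely, for each $j$.
\end{Htwo}

\begin{Hthree}
The measure $\mu$ has finite moments of all orders.
\end{Hthree}

The Taylor polynomial of the problem is $L^{n,r}_\dd(T):=g(\mu)+P(rT)$, where
\begin{equation}\label{eq:P}
P(T):=\sum_{\ell=1}^n\frac1{\ell!}
\sum_{\substack{i_1,\dots,i_\ell\neq0\\|i|_1\le n}}
\frac1{i!}\,\E\big[\partial^i\delta_m^\ell g(\mu,\vec X)\,\vec T^{\,i}\big].
\end{equation}
Its linear part is $\E[a\cdot T]$, and we call its quadratic part $Q$. The
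gradient $\nabla P(T)$ is the adapted random vector for which
$\E[\nabla P(T)\cdot H]$ is the derivative of $P$ at $T$ in the direction $H$.
Its $j$-th coordinate is found by deleting one factor $T_j$ in \eqref{eq:P} in
all possible ways, integrating out the other copies, and conditioning on
$\Fc_j$. Under H1 and H3, $\nabla P$ is thus a polynomial map of $\D\cap\Lall$
into itself. It preserves functions of $X$, and $\nabla P(0)=a$. It is the
Fr\'echet gradient on $\LL^p$ whenever the latter exists.

\begin{Proposition}\label{prop:main}
Let $\dd\in\{\W_p,\W_p^{\rm ad}\}$, $p>1$ and $n\ge1$, and let {\rm H1},
{\rm H2} and {\rm H3} hold. There are
$\TT=(T^1,\dots,T^n)\in(\LL^p_\dd(\mu))^n$ and $\lambda\in\R^n$, with
$\lambda_1>0$, such that
\begin{equation}\label{eq:exp}
G_\dd(r)=L^{n,r}_\dd\big(S_n(r,\TT)\big)+o(r^n)
\end{equation}
and, for $1\le k\le n$,
\begin{equation}\label{eq:foc}
\left\{
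\begin{aligned}
&\nabla L^{n,r}_\dd\big(S_k(r,\TT)\big)
-p\,rS_k(r,\lambda)\,w_p\big(S_k(r,\TT)\big)=o(r^k)\quad\text{in }\LL^{p'},\\
&\|S_k(r,\TT)\|_p^p=1+o(r^{k-1}).
\end{aligned}\right.
\end{equation}
Explicitly, $T^1=J(a)$, and $T^{k+1}$ is the coefficient of $r^k$ in the formal
expansion of $J\big(\nabla P(rT^1+\dots+r^kT^k)\big)$.
\end{Proposition}

\begin{Remark}\label{rem:compare}
This is the conclusion of \cite[Proposition 3.3]{S}, with misprints in the
factorials corrected and with \eqref{eq:foc} written as it is derived in
\cite[Section 5.2]{S}. The assumptions ${\rm A}_\dd$, ${\rm B}_\dd$,
${\rm C}_\dd$ of that paper compare with ours as follows.

\smallskip\noindent$\bullet$ We do not need ${\rm A}_\dd$ (no atoms, continuity
of $g$), nor the inequality $p>n$ invoked in the proof there. Assumption
${\rm B}_\dd$ implies H1, its bounds being locally uniform in the measure, as in
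\cite[Lemma 5.1]{S}.

\smallskip\noindent$\bullet$ H2 is ${\rm C}_\dd$(ii), read coordinate by
coordinate. The proof in \cite{S} needs this reading, and so does the statement
(Example \ref{ex:coord}).

\smallskip\noindent$\bullet$ H3 replaces ${\rm C}_\dd$(i), which asks that
$2Q\le-\kappa$ on the unit ball and so fails at $T=0$. What the proof in
\cite{S} uses is $2Q(T)\le-\kappa\|T\|_p^2$. In the setting of that proof (H1$'$
below, with $n\ge2$), this inequality \emph{implies} H3. Indeed, let $T$ have
last coordinate $\mathbf 1_A(X)$ and any other coordinate zero. H\"older's
inequality gives $Q(T)=o(\mu(A)^{2/p})=o(\|T\|_p^2)$ as $\mu(A)\to0$. So $\mu$
has no sets of arbitrarily small positive mass, and its support is finite. A
third reading, for $g(m)=\int f\,\mathrm dm$, is that $f$ be strongly concave on
the support of $\mu$ \cite[Remark 3.1]{S}. With it the conclusion is false
(Example \ref{ex:tails}).
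\end{Remark}

\subsection{Measures with only $p$ moments}

The results of this subsection are not needed for Proposition \ref{prop:main}.
We drop H3 and adopt the exponents on which the H\"older estimates of
\cite[Section 5]{S} rest.

\begin{Hprime}
We have $p>n$, and {\rm H1} holds with $q$ replaced by $p-|i|_\infty$.
\end{Hprime}

\begin{Proposition}\label{prop:heavy}
Let $\mu\in\Pc_p(E)$ and let {\rm H1}$'$ hold.
\begin{enumerate}
\item We have
$G_\dd(r)=\sup\{L^{n,r}_\dd(T):T\in\D,\ \|T\|_p\le1\}+o(r^n)$. If the law of
$X_1$ is atomless, $\D$ may be replaced by $\LL^p_\dd(\mu)$.
\item If $n\le2$ and $a\neq0$, then $G_\dd(r)=L^{n,r}_\dd(J(a))+o(r^n)$.
\item Suppose that the law of $X_1$ is atomless and that, for small $r$,
$L^{n,r}_\dd$ is concave on the unit ball of $\LL^p_\dd(\mu)$. Then every
solution of \eqref{eq:foc} in $(\LL^p_\dd(\mu))^n\times\R^n$ with $\lambda_1>0$
satisfies \eqref{eq:exp}.
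\end{enumerate}
\end{Proposition}

\begin{Remark}
Point (i) is the expansion in \cite[Proposition 3.2]{S}, and (ii) is
\cite[Proposition 3.4]{S} with ${\rm A}_\dd$ and ${\rm C}_\dd$ reduced to
$a\ne0$. The concavity in (iii) is the only use made of ${\rm C}_\dd$(i) in
\cite{S}. Under it, the conclusion of Proposition \ref{prop:main} holds without
H3 exactly when \eqref{eq:foc} can be solved in $\LL^p$.
\end{Remark}

\section{Illustration}\label{sec:ill}

In this section $g(m)=\int f\,\mathrm dm$, and derivatives of $f$ are evaluated
at $X$.

\begin{Example}
Take $\dd=\W_2$ and $n=3$ in Proposition \ref{prop:main}. Then
$T^1=u:=f'/\|f'\|_2$ and $\|f'\|_2\,T^2=f''u-\E[f''u^2]u$. The norm condition
gives $\E[uT^2]=0$ and $2\E[uT^3]=-\|T^2\|_2^2$. Hence
\begin{align*}
G_{\W_2}(r)={}&g(\mu)+r\|f'\|_2+\frac{r^2}2\E[f''u^2]\\
&+r^3\Big(\frac{\E[f'''u^3]}6
+\frac{\E[(f''u)^2]-\E[f''u^2]^2}{2\|f'\|_2}\Big)+o(r^3).
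\end{align*}
\end{Example}

In the next two examples $p>2$. Passing to an almost surely convergent
subsequence in \eqref{eq:foc}, for $k=1,2$, shows that any solution satisfies
\begin{equation}\label{eq:two}
a=p\lambda_1w_p(T^1),\qquad
\nabla Q(T^1)_j=p\lambda_2w_p(T^1_j)+p(p-1)\lambda_1|T_j^1|^{p-2}T^2_j.
\end{equation}

\begin{Example}[$p$ moments are not enough]\label{ex:tails}
Let $E=\R$, $p=7$, $n=3$ and $f'(x)=1-x^4\sin x$. For $k\ge1$, choose a closed
interval starting at $2\pi k$, of length in $(0,1]$, on which
$\frac12\le f'\le1$ and $f''\le-x^4/2$. Let $\mu$ spread a mass proportional to
$k^{-9}$ uniformly on it. Then $\mu$ is atomless, $\E X^7<\infty=\E X^8$,
Assumptions H1$'$ and H2 hold, and $f''\le-1$ on the support of $\mu$.

The function $T^1=J(a)$ is bounded above and away from zero, so
$f''T^1\notin\LL^2$. By \eqref{eq:two}, the system \eqref{eq:foc} has no
solution with $T^2\in\LL^7$. The expansion fails too. Let $h=h(X)$ be bounded
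with $\E[f'h]=0$. Testing Proposition \ref{prop:heavy}(i) with
$(T^1+rh)/\|T^1+rh\|_7$ gives
\[
G_\dd(r)\ge L^{3,r}_\dd(T^1)
+r^3\Big(\E[f''T^1h]-3\|a\|_{p'}\E[(T^1)^5h^2]\Big)+o(r^3).
\]
The linear form $h\mapsto\E[f''T^1h]$ is unbounded for the $\LL^2$ norm, and it
remains so on the kernel of the bounded form $h\mapsto\E[f'h]$. The bracket can
therefore be made arbitrarily large, and
$r^{-3}\big(G_\dd(r)-L^{2,r}_\dd(T^1)\big)\to+\infty$. Yet
$G_\dd(r)-L^{2,r}_\dd(T^1)=o(r^2)$ by Proposition \ref{prop:heavy}(ii). So no
polynomial in $r$ agrees with $G_\dd$ up to $o(r^3)$, and \eqref{eq:exp} is
impossible.
\end{Example}

\begin{Example}[H2 concerns each coordinate]\label{ex:coord}
Let $E=\R^2$, $p>n=2$ and $f(x)=-\frac12x_1^2-\frac12(x_2-x_1)^2$, and let
$X_1=X_2$ be uniform on $[1,2]$. Then $a=(-X_1,0)$, so $|a|\ge1$. The first
equation in \eqref{eq:two} gives $T_1^1\ne0$ and $T_2^1=0$. The second, for
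$j=2$, then reads $T_1^1=0$. Thus \eqref{eq:foc} has no solution.
\end{Example}

\section{Proofs}\label{sec:proofs}

We write $G:=G_\dd$, $L:=L^{n,r}_\dd$ and $\Phi_r(T):=g(\mu^{r,T})$. Throughout,
$r\in(0,1]$ is small, and constants depend neither on $r$ nor on the competitor
$T$.

\subsection{Proof of Proposition \ref{prop:main}}

The first lemma passes from measures to displacements. For $E=\R^2$, point (i)
is a special case of a theorem of Pammer \cite{Pam}, and (ii) uses the encoding
of Bartl \& Wiesel \cite[Lemma 3.1]{BW}.

\begin{Lemma}\label{lem:lift}
Let {\rm H1} hold. Then {\rm(i)} $\sup_{m\in\Mc_r}\dd(\mu,m)\to0$ as $r\to0$,
and {\rm(ii)} $G(r)=\sup\{\Phi_r(T):T\in\D,\ \|T\|_p\le1\}$ for small $r$.
\end{Lemma}

\begin{proof}
(i) For $E=\R$ the supremum is at most $r$. Let $E=\R^2$ and $Y=X+rT$ with
$\|T\|_p\le1$. Let $\gamma,\gamma',\gamma''$ be the conditional laws of $X_2$
given $X_1$, of $Y_2$ given $\Fc_1$, and of $Y_2$ given $Y_1$. With
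$\Delta:=\|\W_p(\cdot,\cdot)\|_p$ we have $\Delta(\gamma,\gamma')\le r$. Given
$\varepsilon>0$, choose a Lipschitz map $\phi:\R\to\Pc_p(\R)$ with
$\Delta(\gamma,\phi(X_1))\le\varepsilon$. (Approximate the quantile function of
$\gamma$ by a Lipschitz $\LL^p(0,1)$-valued function of $X_1$, and take laws.)
Then $\Delta(\gamma,\phi(Y_1))\le\varepsilon+C_\varepsilon r$. Moreover
$\Delta(\gamma'',\phi(Y_1))\le\Delta(\gamma',\phi(Y_1))$, because
$\gamma''=\E[\gamma'|Y_1]$ and $\W_p^p$ is convex. Keeping $(X_1,Y_1)$ and
coupling $\gamma$ with $\gamma''$ by quantiles is bi-causal, so
\[
\dd(\mu,\mu^{r,T})\le r+\Delta(\gamma,\gamma'')
\le2(r+\varepsilon+C_\varepsilon r).
\]

(ii) By (i), the bounds of H1 hold on the convex set $\Mc_{2r}$. For $T,U\in\D$
of norm at most $2$ and $m_t:=(1-t)\mu^{r,U}+t\mu^{r,T}$, Definition
\ref{def:der} gives
\begin{equation}\label{eq:mv}
\Phi_r(T)-\Phi_r(U)=r\int_0^1\!\!\int_0^1
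\E\big[\partial_x\delta_mg\big(m_t,X+rU+sr(T-U)\big)\cdot(T-U)\big]
\,\mathrm ds\,\mathrm dt.
\end{equation}
By H\"older's inequality, $\Phi_r$ is Lipschitz on this ball. If
$\dd(\mu,\nu)\le r$, then for every $\varepsilon>0$ we have $\nu=\mu^{r,T}$ with
$\|T\|_p\le1+\varepsilon$. This proves ``$\le$''. Conversely, let $Y=X+rT$ with
$\|T\|_p<1$. Replace $Y_1$ by
$\varepsilon\lfloor Y_1/\varepsilon\rfloor+\varepsilon\psi(X_1)$, where
$\psi:\R\to(0,1)$ is a homeomorphism. This moves $Y$ by at most $\varepsilon$
and makes $X_1$ a function of $Y_1$, so the coupling becomes bi-causal. Letting
$\varepsilon\to0$ gives $\Phi_r(T)\le G(r)$, and the case $\|T\|_p=1$ follows by
continuity.
\end{proof}

The next lemma is the key step. For a random variable $R$, put
\[
\Kc_R:=\{T\in\D:\ \|T\|_p\le1,\ |T|\le R\}.
\]

\begin{Lemma}\label{lem:trunc}
Let {\rm H1} and {\rm H3} hold, and let $a\neq0$. There is $R\in\Lall$ such that
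$G(r)=\sup_{\Kc_R}\Phi_r$ for small $r$.
\end{Lemma}

\begin{proof}
Put $\rho_1:=\E[(1+|X|)^p|\Fc_1]^{1/p}$ and $\rho:=\rho_2:=\rho_1+|X|$. Then
$\rho_j\in\Lall$ is $\Fc_j$-measurable, $\rho\ge1+|X|$, and
$\E[\rho^{p-1}|\Fc_j]\le(2\rho_j)^{p-1}$. Let $M$ be a large constant and
$r\le1/M$. Given $T\in\D$ with $\|T\|_p\le1$, set
\[
V_j:=T_j\mathbf 1_{\{|T_j|>M\rho_j\}},\qquad U:=T-V,\qquad
\theta:=\|V\|_p^p,\qquad T':=U+\frac\theta p\,J(a).
\]
As $\|T'\|_p\le(1-\theta)^{1/p}+\theta/p\le1$, both $U$ and $T'$ belong to
$\Kc_R$ for $R:=2M\rho+|J(a)|$. By \eqref{eq:mv}, the loss from deleting $V$ is
\[
\Phi_r(T)-\Phi_r(U)\le Cr\,\E\big[(3\rho+|V|/M)^{p-1}|V|\big]
\le C'M^{1-p}\,r\theta,
\]
with $C'$ independent of $M$. Here we used
$\E[\rho^{p-1}|V_j|]\le\E[(2\rho_j)^{p-1}|V_j|]\le(2/M)^{p-1}\E|V_j|^p$. By
\eqref{eq:mv} again, the gain from spending the saved budget is
\[
\Phi_r(T')-\Phi_r(U)=\frac{r\theta}p\big(\E[a\cdot J(a)]+o(1)\big)
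=\frac{r\theta}p\big(\|a\|_{p'}+o(1)\big).
\]
The $o(1)$ is uniform in $T$ by dominated convergence, since
$\partial_x\delta_mg$ is evaluated at measures in $\Mc_r$ and at points within
$rR$ of $X$. Fix $M$ with $C'M^{1-p}<\|a\|_{p'}/p$. Then
$\Phi_r(T')\ge\Phi_r(T)$ for small $r$, and Lemma \ref{lem:lift} concludes.
\end{proof}

\begin{Lemma}\label{lem:taylor}
Let {\rm H1} and {\rm H3} hold, and let $R\in\Lall$. Then
$\sup_{\Kc_R}|\Phi_r-L|=o(r^n)$.
\end{Lemma}

\begin{proof}
Let $\nu:=\mu^{r,T}$, $m_t:=\mu+t(\nu-\mu)\in\Mc_r$ and
$I_\ell(t):=\int\delta_m^\ell g(m_t,\cdot)\,\mathrm d(\nu-\mu)^{\otimes\ell}$.
By Definition \ref{def:der}, $I_{\ell-1}$ is a primitive of $I_\ell$. This gives
the usual Taylor formula (compare \cite{CST})
\[
g(\nu)=g(\mu)+\sum_{\ell=1}^{n-1}\frac{I_\ell(0)}{\ell!}
+\int_0^1\frac{(1-t)^{n-1}}{(n-1)!}I_n(t)\,\mathrm dt.
\]
Let $\vec T_A$ be $\vec T$ with the blocks outside $A$ set to zero. Expanding
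the tensor power,
\[
I_\ell(t)=\E\sum_{A\subset\{1,\dots,\ell\}}(-1)^{\ell-|A|}\,
\delta_m^\ell g(m_t,\vec X+r\vec T_A).
\]
Expand each term to order $n$ at $\vec X$. The alternating sum cancels every
monomial that misses a block and retains the others once. These are the
monomials of \eqref{eq:P}. For $\ell=n$ they all have degree $n$, and we replace
$m_t$ by $\mu$ in their coefficients. Altogether,
\begin{equation}\label{eq:rem}
|\Phi_r(T)-L(T)|\le Cr^n\sum_{\ell=1}^n\sum_{|i|_1=n}
\E\big[|\vec T^{\,i}|\,\omega_{\ell,i}\big],
\end{equation}
where
\[
\omega_{\ell,i}:=\sup\big\{
|\partial^i\delta_m^\ell g(m,y)-\partial^i\delta_m^\ell g(\mu,\vec X)|:\
m\in\Mc_r,\ |y-\vec X|\le r|\vec T|\big\}.
\]
Now bound $|T|$ by $R$. The resulting integrands do not depend on $T$, tend to
zero with $r$, and are dominated by a polynomial in $|\vec X|$ and the copies of
$R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
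\textbf{Step (i): the coefficients.} We compute with formal power series in $r$
with coefficients in $\Lall$, taking expectations term by term. If the constant
term $u_0$ of a series $u$ is bounded away from zero, the formulas
\[
|u|^s:=|u_0|^s\sum_{k\ge0}\binom sk\Big(\frac u{u_0}-1\Big)^k,\qquad
w_s(u):=\sgn(u_0)\,|u|^{s-1}
\]
define series with coefficients in $\Lall$, and the usual rules for powers apply.
By H2, $J(v)$ is thus defined, and satisfies \eqref{eq:J}, for every series $v$
with constant term $a$. Consider the equation
\begin{equation}\label{eq:fix}
\mathcal T=J\big(\nabla P(r\mathcal T)\big),\qquad
\mathcal T=T^1+rT^2+r^2T^3+\cdots.
\end{equation}
The coefficient of $r^k$ is $T^{k+1}$ on the left, and involves only
$T^1,\dots,T^k$ on the right. So \eqref{eq:fix} defines the $T^k$ one after
another, and they belong to $\LL^p_\dd(\mu)\cap\Lall$. Define the $\lambda_k$ by
$p\sum_kr^{k-1}\lambda_k:=\|\nabla P(r\mathcal T)\|_{p'}$, so that
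$p\lambda_1=\|a\|_{p'}>0$. By \eqref{eq:J},
\begin{equation}\label{eq:formal}
\nabla P(r\mathcal T)=p\Big(\sum_kr^{k-1}\lambda_k\Big)w_p(\mathcal T),\qquad
\|\mathcal T\|_p^p=1.
\end{equation}

It remains to truncate these identities. Let $\varphi$ be $w_p$ or $|\cdot|^p$.
For all real $z$, the function $\varphi(1+z)$ differs from its Taylor polynomial
of degree $k-1$ at $0$ by at most $C|z|^k(1+|z|)^p$, as one sees by separating
$|z|\le\frac12$ from $|z|>\frac12$. The $j$-th coordinate of $S_k:=S_k(r,\TT)$
is $T_j^1(1+z)$, where $|z|/r$ is bounded by a fixed element of $\Lall$. As
$\varphi$ is multiplicative, $\varphi(S_k)$ equals, in each coordinate, the sum
of the first $k$ terms of $\varphi(\mathcal T)$, up to $O(r^k)$ in every
$\LL^s$, $s<\infty$. The same is true of the polynomial $\nabla P(rS_k)$. Since
$\nabla L(T)=r\nabla P(rT)$, we obtain from \eqref{eq:formal}
\begin{equation}\label{eq:strong}
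\big\|\nabla L(S_k)-p\,rS_k(r,\lambda)\,w_p(S_k)\big\|_{p'}=O(r^{k+1}),\qquad
\|S_k\|_p^p=1+O(r^k).
\end{equation}
This proves \eqref{eq:foc}.

\medskip\noindent\textbf{Step (ii): optimality.} Put $S:=S_n$ and
$\Lambda:=rS_n(r,\lambda)\ge r\lambda_1/2$. By Lemma \ref{lem:lift} we may
enlarge the variable $R$ of Lemma \ref{lem:trunc}, and we take
$R\ge1+2\sum_{k\le n}|T^k|$. By Lemma \ref{lem:taylor}, it suffices to prove
\[
\sup_{\Kc_R}L=L(S)+O(r^{n+1}).
\]
For the lower bound, test with $S/\|S\|_p\in\Kc_R$. This multiplies each
homogeneous part of $P(rS)$, which is $O(r)$, by $1+O(r^n)$.

For the upper bound, let $T\in\Kc_R$ and $H:=T-S$. Expand the monomials of
$L(S+H)$. In each term with at least two factors from $H$, bound the product of
two of them by half the sum of their squares, and every other factor from $S$ or
$H$ by the corresponding copy of $2R$. Integrating out the remaining copies
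gives
\begin{equation}\label{eq:second}
L(T)\le L(S)+\E[\nabla L(S)\cdot H]+r^2\sum_j\E[WH_j^2],
\end{equation}
for some $W\in\Lall$ with $W\ge1$, which depends neither on $r$ nor on $T$.

We absorb the last term in the convexity gap
\[
D_j:=|T_j|^p-|S_j|^p-p\,w_p(S_j)H_j\ge0,
\]
where $S_j$ now denotes the $j$-th coordinate of $S$. For $p\le2$, Taylor's
formula gives $D_j\ge\frac{p(p-1)}2R^{p-2}H_j^2$. For $p\ge2$, the convexity of
$t\mapsto t^{p/2}$, applied at $S_j^2$ and $T_j^2$, gives
$D_j\ge\frac p2|S_j|^{p-2}H_j^2$. Moreover $|S_j|\ge|T_j^1|-rR$, and $|T_j^1|$
is bounded away from zero. In both cases there is therefore a constant $\eta>0$
such that $\Lambda D_j\ge\eta rH_j^2/R$ whenever $rR\le\eta$. Distinguishing
$rRW\le\eta$ from $rRW>\eta$, we get the pointwise bound
\[
r^2WH_j^2\le\Lambda D_j+4r^2WR^2\,(rRW/\eta)^n.
\]
The last term has expectation $O(r^{n+2})$. Inserting this bound and
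\eqref{eq:strong} in \eqref{eq:second},
\begin{align*}
L(T)-L(S)&\le\Lambda\sum_j\E\big[p\,w_p(S_j)H_j+D_j\big]+O(r^{n+1})\\
&=\Lambda\big(\|T\|_p^p-\|S\|_p^p\big)+O(r^{n+1})\le O(r^{n+1}).\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Proposition \ref{prop:heavy}}

\noindent\textbf{Point (i).} Let $\|T\|_p\le1$ and $s:=p/|i|_\infty>1$. By
independence, $\|\vec T^{\,i}\|_s\le1$, and by H1$'$,
$\partial^i\delta_m^\ell g(\mu,\vec X)\in\LL^{s'}$. So $P$ is a continuous
polynomial on $\D$, and the proof of \eqref{eq:rem} applies. Along any sequence
$(r,T)$ with $r\to0$ and $\|T\|_p\le1$, the variable $\omega_{\ell,i}$ tends to
zero in probability. Also $\omega_{\ell,i}^{s'}\le C(1+|\vec X|+r|\vec T|)^p$,
which converges in $\LL^1$. Hence $\|\omega_{\ell,i}\|_{s'}\to0$. By H\"older's
inequality, $\Phi_r-L=o(r^n)$ uniformly on the unit ball, and Lemma
\ref{lem:lift} gives the first claim.

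The second claim reflects the density of adapted Monge couplings
(Beiglb\"ock \& Lacker \cite{BL}), and can be seen directly. By continuity, it
suffices to consider $T=\tau(X,\xi)$ with $\|T\|_p<1$ and $\tau$ bounded,
continuous and adapted. Let $F$ be the distribution function of $X_1$, and
$\xi^k:=(kF(X_1),k^2F(X_1))\bmod1$. Since $F(X_1)$ is uniform, the
Riemann--Lebesgue lemma shows that $(X,\xi^k)\to(X,\xi)$ in law. So the norm of
$\tau(X,\xi^k)\in\LL^p_\dd(\mu)$ tends to $\|T\|_p$, and its image under $L$
tends to $L(T)$.

\medskip\noindent\textbf{Point (ii).} On the unit ball,
$\E[a\cdot T]\le\|a\|_{p'}=\E[a\cdot J(a)]$, which settles $n=1$. For $n=2$, let
$T_r$ maximise $L$ on the unit ball of $\D$ up to $r^3$. Comparison with $J(a)$
gives $\E[a\cdot T_r]\to\|a\|_{p'}$, so $T_r\to J(a)$ by the uniform convexity
of $\LL^p$. Hence
\[
L(T_r)\le g(\mu)+r\|a\|_{p'}+r^2Q(T_r)=L(J(a))+o(r^2),
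\]
and we conclude by (i).

\medskip\noindent\textbf{Point (iii).} Let $S:=S_n(r,\TT)$,
$\Lambda:=rS_n(r,\lambda)>0$ and $\hat S:=S/\|S\|_p=S+o(r^{n-1})$. On bounded
sets, $L$ and $\nabla L$ have Lipschitz constants $O(r)$. By concavity and
\eqref{eq:foc}, uniformly on the unit ball of $\LL^p_\dd(\mu)$,
\[
L(T)\le L(\hat S)+p\Lambda\,\E[w_p(S)\cdot(T-\hat S)]+o(r^n)
\le L(\hat S)+o(r^n),
\]
because $\E[w_p(S)\cdot T]\le\|S\|_p^{p-1}=\E[w_p(S)\cdot\hat S]$. As
$L(\hat S)=L(S)+o(r^n)$, point (i) gives \eqref{eq:exp}.\qed

\end{document}
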